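# A Short Proof of Feature Concentration on the Centroid Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji et al. (2025) study graph neural networks (GNNs) through the simplex spanned by the class centroids of the node features. Their main theorem places an aggregated feature near the corresponding mixture of centroids. In this paper, we give a short, self-contained proof of this theorem and of its companion on the learned label distribution. The probabilistic part comes from writing a smoothed Euclidean norm as a minimum of quadratics. It recovers the original constants with Markov's inequality as the only quoted tail bound. The geometric part reduces to expanding a square. The published statements need two corrections, a lost square root and a missing square, and we show by example that they are false without them. We prove the corrected statements with a smaller error radius and a higher probability.

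## 1 Introduction

A graph convolution replaces the feature of each node by an average over its neighborhood (Kipf & Welling, 2017). Averaging reduces noise, but it also mixes label classes. Ji et al. (2025) describe both effects geometrically. Their main result (Theorem 1) says that the average lies near the *mixed centroid* of the neighborhood. Hence, if the class centroids form a nearly regular simplex, the average stays away from the centroid of any class that does not dominate the neighborhood. Their Theorem 2 deduces that a linear layer can recover the neighborhood label distribution.

The original proof has several layers. It splits the neighborhood by class, applies a vector Bernstein inequality to each part, and recombines the estimates. That inequality is quoted from Kohler & Lucchi (2017) and rests on a martingale argument of Gross (2011). The geometry uses an induction over the faces of a simplex and, for Theorem 2, a volume computation.

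Our main technical idea is to work with the Huber-type function

$$H(s)=\min_{q\ge 1/2}\frac{q^2+\|s\|^2}{2q}. \tag{1}$$

It dominates $\|s\|$. To bound its change when one feature is added to $s$, we keep the old $q$ and expand a square. The scalar exponential moment argument then applies to the whole neighborhood at once. The constant $1/4$ in the original bound appears as $H(0)$.

One point about the statement must be made at the outset. The published proof bounds the *squared* error by $|C|\delta$, where $C$ is the set of classes, while the published theorem claims this bound for the error itself. The latter claim is false for small $\delta$. Our target is therefore the statement with the square restored, with no added hypothesis and no loss in the constants. Our contributions are as follows:

- We prove the main theorem from first principles, including the concentration inequality behind it. The radius improves from $\sqrt{|C|\delta}$ to $\sqrt\delta$, and the power $|C|$ disappears from the probability.
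- We prove the companion theorem using a Gram matrix, with a constant at least as good as the published one.
- We give one example showing that both corrections to the published statements are needed.

Appendix A lists the notation, Appendix B contains all proofs, and Appendix C discusses earlier arguments and the origin of our tools.

## 2 The Feature Model and Its Model Shapes

In this section, we recall the setting of Ji et al. (2025) and state the one probabilistic estimate that we need.

### 2.1 Random features and their centroids

Let $G=(V,E)$ be a finite graph and $C$ a set of $k\ge2$ classes. Node $v_i$ has a label $c_i\in C$ and a feature $x^i\in[0,1]^m$. Given the graph and the labels, the features are independent, and $x^i$ has a class-specific distribution $\gamma_{c_i}$. All probabilities below are conditional on the graph and the labels. Bounds for random labels follow by averaging.

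**Definition 1.** *Let $D_c$ be the set of nodes of class $c$, and $n_c=|D_c|$. The* probabilistic centroid *of $c$ is $e_c=\mathbb E_{x\sim\gamma_c}[x]$. If $n_c\geq 1$, its* geometric centroid *is $g_c=n_c^{-1}\sum_{v_i\in D_c}x^i$.*

Fix $\sigma,b>0$ such that, for every $c$ and $x\sim\gamma_c$, we have $\mathbb E\|x-e_c\|^2\le\sigma^2$ and $\|x-e_c\|\le b$ almost surely. One may always take $b=\sqrt m$.

*Convention*: We write $K=1/(8\sigma^2)$ and $t_0=\sigma^2/b$. The constant $K$ is the one used by Ji et al., and $t_0$ is the upper end of the range of the Bernstein inequality they invoke.

**Lemma 1.** *Let $X_1,\dots,X_N$ be independent random vectors in $\mathbb R^m$ with $\mathbb EX_i=0$, $\mathbb E\|X_i\|^2\le\sigma^2$ and $\|X_i\|\le b$ almost surely. For $0<t\le t_0$,*

$$\mathbb P\big(\|X_1+\dots+X_N\|\ge Nt\big)\le\exp(-KNt^2+1/4).$$

This is the inequality of Kohler & Lucchi (2017, Lemma 18). It carries the probabilistic difficulty of the main theorem, so we prove it in full.

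### 2.2 Comparison with regular simplexes

A simplex is *regular* if all its sides have the same length. The centroids are compared with model shapes through the following notions.

**Definition 2.** *Two families $\{y^i\}$ and $\{z^i\}$ with the same index set are* vertex $\epsilon$-quasi isometric *if $\|(y^i-y^j)-(z^i-z^j)\|\le\epsilon$ for all $i\ne j$.*

**Definition 3.** *For $r_1,r_2>0$, the family $\{0\}\cup\{z_c\mid c\in C\}$ is* $(r_1,r_2)$-regular *if the $z_c$ have equal norms, their pairwise distances equal $r_1$, and their average has norm $r_2$.*

## 3 The Geometry of One Convolution Layer

We first treat aggregation and then the linear map that follows it. We end by comparing the results with the published statements.

### 3.1 Aggregated features

Let $N_v$ be the neighborhood of $v$, including $v$. Its label distribution $\mu_v\in\mathbb R^k$ is given by $\mu_v(c)=|N_v\cap D_c|/|N_v|$. Let $p_c\in\mathbb R^k$ be the one-hot vector of $c$. Define the aggregated feature, the mixed centroid, and the distance from $\mu_v$ to a pure label by

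$$y_v=\frac1{|N_v|}\sum_{v_i\in N_v}x^i,\qquad e_{N_v}=\sum_{c\in C}\mu_v(c)e_c,\qquad d_{v,c}=\|\mu_v-p_c\|.$$

**Theorem 1.** *Let $v\in V$ and $0<t\le t_0$.*

*(a) We have $\mathbb P(\|y_v-e_{N_v}\|\le t)\ge1-\exp(-K|N_v|t^2+1/4)$.*

*(b) Suppose $\{e_c\}$ is vertex $\epsilon$-quasi isometric to the vertices $\{u_c\}$ of a regular simplex of side length $r$. On the event in (a), for all $c\in C$,*

$$\|y_v-e_c\|\ge\frac r{\sqrt2}\,d_{v,c}-\epsilon-t.$$

**Discussions** The number of classes does not enter (a). Once each feature is centered at its own class centroid, the labels play no further role, so the neighborhood need not be split. Part (b) is a deterministic consequence of (a) and holds for all classes simultaneously.

### 3.2 The linear layer

Put $\rho_*=\min\{r_1/\sqrt2,\ \sqrt k\,r_2\}$.

**Theorem 2.** *Suppose $\{0\}\cup\{e_c\}$ is vertex $\epsilon$-quasi isometric to an $(r_1,r_2)$-regular family $\{0\}\cup\{z_c\}$, with $0$ matched to $0$. Assume $\sqrt k\,\epsilon<\rho_*$, and set $\Lambda=(\rho_*-\sqrt k\,\epsilon)^{-1}$. There is a linear map $L:\mathbb R^m\to\mathbb R^k$, depending only on the $e_c$, such that the following hold for $0<t\le t_0$.*

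*(a) If $n_c\ge1$ and $\widehat y_c$ minimizes $\sum_{v_i\in D_c}\|Lx^i-y\|^2$ over $y\in\mathbb R^k$, then*

$$\mathbb P(\|p_c-\widehat y_c\|\le\Lambda t)\ge1-\exp(-Kn_ct^2+1/4).$$

*(b) For every node $v$,*

$$\mathbb P(\|Ly_v-\mu_v\|\le\Lambda t)\ge1-\exp(-K|N_v|t^2+1/4).$$

In place of $\rho_*$, Ji et al. use

$$\rho=\min\Big\{\frac{r_1}{\sqrt2\,(k!)^{1/(k-1)}},\ (\sqrt k\,r_2)^{1/(k-1)}\Big\}.$$

The next lemma serves only to compare the two constants.

**Lemma 2.** *Under the quasi isometry hypothesis of Theorem 2, if $\sqrt k\,\epsilon<\rho$, then $\rho\le\rho_*$. Hence Theorem 2 also holds with $\rho$ in place of $\rho_*$.*

**Discussions** The original proof identifies $\rho$ with the least singular value of the matrix with columns $z_c$. That value is in fact $\rho_*$, and $\rho$ can exceed it when $k\ge3$ and $r_2$ is small. Lemma 2 shows that the hypotheses exclude such parameters, because the features are nonnegative. The published constant is therefore valid.

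### 3.3 The published statements

For $\delta>0$, let

$$P_\delta=\big(1-\exp(-K\delta|N_v|+1/4)\big)^k,$$

read as $0$ when the base is negative.

**Corollary 1.** *Let $0<\delta\le t_0^2$ and $R\ge\sqrt\delta$. Each of the inequalities*

$$\|y_v-e_{N_v}\|\le R,\qquad \|y_v-e_c\|\ge\frac r{\sqrt2}d_{v,c}-\epsilon-R,\qquad \|Ly_v-\mu_v\|\le\frac{R}{\rho-\sqrt k\,\epsilon} \tag{2}$$

*holds with probability at least $P_\delta$. The second assumes the hypothesis of Theorem 1(b), and the third assumes those of Lemma 2.*

Theorems 1(a), 1(b) and 2(b) of Ji et al. assert (2) with $R=k\delta$. Their proof arrives at $\|y_v-e_{N_v}\|^2\le k\delta$, which corresponds to $R=\sqrt{k\delta}$. Corollary 1 contains this corrected version. No range of $\delta$ is lost: their proof applies the Bernstein inequality at radii at least $\sqrt\delta$, so it also needs $\delta\le t_0^2$.

Their Theorem 2(a) defines $\widehat y_c$ by a sum of unsquared distances, but its proof takes $\widehat y_c$ to be the mean. With the squares restored, it follows from Theorem 2(a) and Lemma 2 at $t=\delta$.

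**Proposition 1.** *There is a fixed two-class feature model, satisfying the geometric hypotheses above with $\epsilon=0$, for which the following hold whatever constant $K>0$ is used.*

*(a) With $R=k\delta$, each inequality in (2) has probability less than $P_\delta$ for suitable graphs and arbitrarily small $\delta$. For the third inequality, this is so for every nonrandom linear map $L$.*

*(b) Theorem 2(a), with either $\rho$ or $\rho_*$, fails for every linear map $L$ if $\widehat y_c$ is defined by unsquared distances.*

**Discussions** The printed radius $k\delta$ can still be kept in two situations. If $k^{-2}\le\delta\le t_0^2$, Corollary 1 gives the three printed bounds unchanged. If $k\delta\le t_0$, taking $t=k\delta$ gives them with $K$ replaced by $k^2\delta K$. This constant is independent of the graph, and by Proposition 1 some dependence on $\delta$ is unavoidable.

## 4 Conclusions

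We have derived the aggregation theorem of Ji et al. from one smoothing inequality and one quadratic identity. The conclusion they draw from it stands: a large neighborhood has an aggregated feature near its mixed centroid, and for a nearly regular centroid simplex a linear layer can read off the neighborhood label distribution.

## A Notation

| Object | Symbol |
|---|---|
| Classes and their number | $C$, $k$ |
| Nodes of class $c$ and their number | $D_c$, $n_c$ |
| Probabilistic, geometric and mixed centroids | $e_c$, $g_c$, $e_{N_v}$ |
| Neighborhood and aggregated feature | $N_v$, $y_v$ |
| Neighborhood label distribution, one-hot vector | $\mu_v$, $p_c$ |
| Concentration constants | $K=1/(8\sigma^2)$, $t_0=\sigma^2/b$ |
| Our shape constant and the published one | $\rho_*$, $\rho$ |

## B Proofs

The first two proofs together form the complete proof of the main theorem.

*Proof of Lemma 1.* The minimum in (1) is attained at $q_s=\max\{\|s\|,1/2\}$. We have $H(s)\ge\|s\|$ and $H(0)=1/4$. Using $q_s$ as a candidate in the minimum defining $H(s+x)$, and $2q_s\ge1$, we get

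$$H(s+x)\le H(s)+z,\qquad z=\langle s,x\rangle/q_s+\|x\|^2. \tag{3}$$

Suppose $\|x\|\le1/4$. Then $|z|\le\frac54\|x\|\le\frac12$, so the exponential series gives

$$e^z-1-z\le\frac{z^2}2\sum_{j\ge0}6^{-j}=\frac35z^2\le\|x\|^2.$$

Therefore,

$$e^{H(s+x)}\le e^{H(s)}\big(1+\langle s,x\rangle/q_s+2\|x\|^2\big). \tag{4}$$

Let $\lambda=t/(4\sigma^2)$, so that $\lambda b\le1/4$. Put $S_j=\lambda(X_1+\dots+X_j)$ and $S_0=0$. Apply (4) with $s=S_{j-1}$ and $x=\lambda X_j$. Since $X_j$ is centered and independent of $S_{j-1}$, the linear term has expectation zero, and

$$\mathbb Ee^{H(S_j)}\le(1+2\lambda^2\sigma^2)\,\mathbb Ee^{H(S_{j-1})}.$$

Iterating and using Markov's inequality,

$$\mathbb P(\|S_N\|\ge\lambda Nt)\le\exp\big(1/4+2N\lambda^2\sigma^2-\lambda Nt\big)=\exp(-KNt^2+1/4).\qquad\square$$

*Proof of Theorem 1.* For (a), apply Lemma 1 to the vectors $x^i-e_{c_i}$ with $v_i\in N_v$. Their average is $y_v-e_{N_v}$.

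For (b), let $a=\mu_v-p_c$. Its coordinates sum to zero, so

$$\Big\|\sum_{j\in C}a_ju_j\Big\|^2=-\frac12\sum_{j,l\in C}a_ja_l\|u_j-u_l\|^2=\frac{r^2}2\|a\|^2=\frac{r^2}2d_{v,c}^2.$$

By Definition 2, the convex combination $e_{N_v}-e_c=\sum_j\mu_v(j)(e_j-e_c)$ is within $\epsilon$ of $\sum_j\mu_v(j)(u_j-u_c)=\sum_ja_ju_j$. Hence $\|e_{N_v}-e_c\|\ge rd_{v,c}/\sqrt2-\epsilon$. The triangle inequality gives (b). $\square$

We next turn to the linear layer.

*Proof of Theorem 2.* By Definition 3, the Gram matrix of the $z_c$ is $(r_1^2/2)I$ plus a multiple of the all-ones matrix. Its eigenvalue on vectors with coordinate sum zero is $r_1^2/2$. Its eigenvalue on constant vectors is $\|\sum_cz_c\|^2/k=kr_2^2$. Thus $\|\sum_ca_cz_c\|\ge\rho_*\|a\|$ for all $a\in\mathbb R^k$.

Definition 2, applied to the pairs containing $0$, gives $\|e_c-z_c\|\le\epsilon$. The map $Aa=\sum_ca_ce_c$ therefore satisfies

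$$\|Aa\|\ge\rho_*\|a\|-\epsilon\sum_c|a_c|\ge\|a\|/\Lambda.$$

Let $L$ be the inverse of $A$ on its range and zero on the orthogonal complement. Then $Le_c=p_c$ and $\|L\|\le\Lambda$. A sum of squared distances is minimized at the mean, so $\widehat y_c=Lg_c$. Consequently,

$$\widehat y_c-p_c=L(g_c-e_c),\qquad Ly_v-\mu_v=L(y_v-e_{N_v}).$$

Part (a) follows from Lemma 1 applied to $x^i-e_c$ with $v_i\in D_c$. Part (b) follows from Theorem 1(a). $\square$

The remaining proofs concern only the comparison with the published statements.

*Proof of Lemma 2.* Clearly $\rho\le r_1/\sqrt2$, so we must show $\rho\le\sqrt k\,r_2$. For $k=2$, this follows from the definition of $\rho$.

For $k\ge3$, we have $k!\ge6^{(k-1)/2}$. Hence $r_1/\sqrt2\ge\sqrt6\,\rho$, and also $\epsilon<\rho/\sqrt3<r_1$. The centroids lie in $[0,1]^m$, so their inner products are nonnegative. For $c\ne c'$, it follows that

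$$\|e_c\|^2+\|e_{c'}\|^2\ge\|e_c-e_{c'}\|^2\ge(r_1-\epsilon)^2.$$

Averaging over pairs, and then using nonnegativity again and $\|e_c-z_c\|\le\epsilon$, we obtain

$$\frac k2(r_1-\epsilon)^2\le\sum_c\|e_c\|^2\le\Big\|\sum_ce_c\Big\|^2\le k^2(r_2+\epsilon)^2.$$

Taking square roots and rearranging,

$$\sqrt k\,r_2\ge\frac{r_1}{\sqrt2}-\frac\epsilon{\sqrt2}-\sqrt k\,\epsilon\ge\Big(\sqrt6-\frac1{\sqrt6}-1\Big)\rho>\rho,$$

where the last step is $5>2\sqrt6$. $\square$

*Proof of Corollary 1.* Take $t=\sqrt\delta$ in Theorems 1 and 2(b). Use Lemma 2 and the inequality $p\ge p^k$ for $p\in[0,1]$. $\square$

*Proof of Proposition 1.* Let $C=\{1,2\}$ and $m=2$. A feature of class $c$ equals $p_c$ with probability $1/4$ and $0$ otherwise. This is an instance of the Bernoulli model (Model 1) of Ji et al. We have $e_c=p_c/4$, and the geometric hypotheses hold with

$$\epsilon=0,\qquad r=r_1=\sqrt2/4,\qquad r_2=\sqrt2/8,\qquad\rho=1/8,\qquad\rho_*=1/4.$$

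Take a star on $N$ nodes of class 1 with center $v$, and attach one node of class 2 to a leaf. Then $N_v=D_1$, $\mu_v=p_1$ and $y_v=B_Np_1$, where $B_N$ is the mean of $N$ independent Bernoulli$(1/4)$ variables.

For (a), let $\delta=N^{-3/4}$ and $N\to\infty$. Then $P_\delta\to1$, while $\delta=o(N^{-1/2})$. By the central limit theorem, the distribution functions of $\sqrt N(B_N-1/4)$ converge uniformly to a centered Gaussian one. Hence $B_N$ lies in any prescribed interval of length $O(\delta)$ with probability tending to $0$. We check the three inequalities in (2) with $R=2\delta$.

- The first says $|B_N-1/4|\le2\delta$. Its probability tends to $0$.
- The second, for $c=2$, says $(B_N^2+1/16)^{1/2}\ge\sqrt2/4-2\delta$. This forces $B_N\ge1/4-O(\delta)$, so its probability is at most $1/2+o(1)$.
- The third implies $|\alpha B_N-1|\le16\delta$, where $\alpha$ is the first coordinate of $Lp_1$. Since $0\le B_N\le1$, for large $N$ this is impossible unless $\alpha\ge1/2$. In that case it confines $B_N$ to an interval of length at most $64\delta$. Its probability tends to $0$, uniformly in $L$.

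For (b), fix any $0<t<\min\{t_0,1/8\}$. With probability tending to $1$, more than half of the class 1 features vanish. On this event, $0$ is the unique minimizer of $\sum_{v_i\in D_1}\|Lx^i-y\|$. Indeed, moving from $0$ to $y$ increases each term with $x^i=0$ by $\|y\|$ and decreases every other term by at most $\|y\|$. Thus $\|p_1-\widehat y_1\|=1>t/\rho\ge t/\rho_*$. The probability in Theorem 2(a) tends to $0$, while its claimed lower bound tends to $1$. $\square$

## C Related Works

**Aggregated features** The model, the geometric notions and the theorems reproved here are due to Ji et al. (2025). We know of no other proof of their theorems. Treating a neighborhood as a single sum is not new. Ma et al. (2022) do so with Hoeffding's inequality in each coordinate and a union bound. That route puts the feature dimension in both the exponent and the prefactor, and does not give the variance-dependent constant $K$.

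**Vector concentration** The route to Lemma 1 through Gross (2011) and Kohler & Lucchi (2017) forms the Doob martingale of the norm and bounds its increments and variances. It then applies a martingale Bernstein inequality, estimates the expected norm separately, and absorbs that estimate into the exponent.

The shortest earlier route that we know is that of Pinelis (1994), which tracks $\cosh(\lambda\|s\|)$ one summand at a time. A recent Hilbert space presentation is in Nguyen-Cung & Nguyen (2026, Appendix B.1). It gives a sharper inequality, which implies Lemma 1. It requires a bound on the second derivative of $\cosh(\lambda\|s\|)$ and control of a Taylor remainder along a segment. Juškevičius & Šileikis (2026) obtain refined bounds for bounded increments by comparison with Rademacher sums. We borrow from Pinelis the plan of tracking a smooth substitute for the exponential of the norm. With our substitute, the differential estimates are replaced by the single substitution (3).

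**Smoothing and regret** The function $H$ is a shifted and rescaled form of the loss of Huber (1964). Writing such a loss as a minimum of quadratics is the standard half-quadratic device (see Geman & Reynolds, 1992). Summing (3) gives the familiar regret bound for dual averaging on the unit ball (cf. Nesterov, 2009). The closest idea to ours is that of Rakhlin & Sridharan (2017), who derive vector tail bounds from a regret bound followed by a scalar martingale inequality. Here the two steps merge into the pointwise estimate (4), which needs neither an online algorithm nor a quoted martingale inequality and yields exactly the required constants.

## D Limitations

Lemma 1 is not new as a statement, and its constant $K$ is not optimal. Our contribution there is the proof. As in Ji et al. (2025), the results concern one linear convolution layer and features that are independent given the graph and the labels. They do not cover graphs built from the realized features. The published statements cannot be proved verbatim, by Proposition 1, and Section 3.3 specifies the versions that we prove.
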